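\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Sharp Stability of the Robust Density-Aware Distance (RDAD) Filtration in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal stability estimates are proved for the Robust Density-Aware Distance (RDAD) filtration of Siu, Samorodnitsky, Yu and Yao. Their stability theorem is a H\"older bound that requires smoothness, moments of all orders, and closeness in both a Wasserstein distance and the sup-norm. It is shown here that, for arbitrary densities on $\R^D$, a perturbation of size $\delta$ in total variation is absorbed by shifting the mass parameter by $(1+2/D)\delta$, and that this constant is optimal. Lipschitz stability at every density follows, and convergence in total variation is shown to be necessary along weakly convergent sequences. For H\"older densities, the worst-case error is determined up to constant factors as a joint function of $\delta$ and the mass parameter. As a consequence, the original theorem holds with a larger exponent and without its Wasserstein term.
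\end{abstract}

\section{Introduction}

Persistent homology ranks the holes of a dataset by how long they survive in a filtration. In the distance filtration, survival is governed by size, so a small hole is easily confused with sampling noise even when many points surround it. One remedy is to rescale distances by the density of the data \cite{berry,hickok}. This introduces a sensitivity of its own, because a few outliers in a sparse region then exert a long-range influence.

Siu, Samorodnitsky, Yu and Yao \cite{ssyy} addressed both problems with the \emph{Robust Density-Aware Distance (RDAD) filtration}. It combines the weighted filtration of Bell et al.\ \cite{bell} with the distance-to-measure (DTM) of Chazal, Cohen-Steiner and M\'erigot \cite{ccm}, from which it inherits a mass parameter $m$. Its robustness rests on the stability theorem \cite[Theorem 5]{ssyy}, recalled in \eqref{eq:old} below, which is the strongest such result for RDAD that we know of. That theorem has H\"older exponent at most $1/2$ in the sup-norm. It does not apply to discontinuous densities, such as the running examples of \cite{ssyy}, or to heavy-tailed or highly concentrated outliers.

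For related filtrations, more is known. The DTM is Lipschitz in the Wasserstein distance \cite{ccm}. Blumberg and Lesnick \cite{bl} showed that the multicover bifiltration is stable in the Prohorov distance when the mass parameter is allowed to move along with the radius, and we borrow from them the idea of moving the mass. Neither filtration uses the values of the density. For a filtration that does, namely density superlevel sets indexed by their mass, Tommei \cite{tommei} obtained an interleaving in the mass coordinate. It requires a uniform bound on the error of the log-density as well as a total variation bound.

The present work shows that the stability of RDAD is governed by total variation alone.

Stability needs no assumptions on the densities. Changing a density by $\delta$ in total variation has no more effect than changing $m$ by $(1+2/D)\delta$. Hence RDAD is Lipschitz stable at every density, with a relative error that is uniform over the whole space. See Theorem~\ref{thm:shift} and Corollary~\ref{cor:lip}.

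No weaker distance suffices. Along a weakly convergent sequence of densities, the RDAD functions converge for all $m$ exactly when the densities converge in total variation. See Theorem~\ref{thm:converse}.

The effect of a small mass parameter can be computed. For H\"older densities, we give matching upper and lower bounds in $m$ and $\delta$ jointly, and they show three distinct regimes. The upper bound implies the theorem of \cite{ssyy} with a better exponent and with the Wasserstein term deleted. See Theorems~\ref{thm:modulus} and~\ref{thm:exponents}.

Section~\ref{sec:background} fixes notation and recalls the earlier theorem. Section~\ref{sec:results} states the results, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} comment on them. Appendix~\ref{sec:proofs} contains all proofs.

\section{Background}\label{sec:background}

\subsection{Persistent Homology}

We identify a real function with its filtration by sublevel sets. Two functions that differ by at most $\varepsilon$ everywhere have $\varepsilon$-interleaved filtrations. For continuous functions on a compact triangulable space, the persistence diagrams are then within bottleneck distance $\varepsilon$ \cite{ceh,cdgo}. Upper bounds in the sup-norm therefore pass to diagrams.

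For lower bounds we use the following fact. The degree-$0$ diagram of a continuous function on a closed ball has exactly one point with infinite death time, and its birth time is the minimum of the function. The bottleneck distance between two such diagrams is thus at least the difference of the minima.

\subsection{The RDAD Filtration}

A \emph{density} is a probability density on $\R^D$, $D\ge1$, and $\omega_D$ is the volume of the unit ball. Let $X$ have density $f$. For $x\in\R^D$ and $0<q<1$, put
\[
Y_f^x=f(X)^{1/D}|X-x|,\qquad Q_f(x,q)=\inf\{t:P(Y_f^x\le t)\ge q\}.
\]
For $0<m<1$, put
\[
S_f(x,m)=\int_0^m Q_f(x,q)^2\,dq,\qquad R_f(x,m)=\sqrt{S_f(x,m)/m},
\]
and let $S_f(x,m)=0$ for $m\le0$. The function $R_f(x,m)$ is $RDAD(x;f,m)$ of \cite[Definition 1]{ssyy}. It is nondecreasing in $m$ and at most $Q_f(x,m)$. It is also positive and continuous in $x$ (Lemma~\ref{lem:growth}). For a compact set $K$ we abbreviate
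\[
\|R_f-R_g\|_{K,m}=\sup_{x\in K}|R_f(x,m)-R_g(x,m)|.
\]
The total variation distance is $\TV(f,g)=\int(f-g)_+=\int(g-f)_+$, and $W_p$ is the Wasserstein distance of order $p$.

\subsection{The Stability Theorem of Siu et al.}

Suppose that $f^{1/D}$ is Lipschitz and bounded, and that $f$ and $g$ have moments of all orders and satisfy a polynomial tail bound. Let $2<r<p\le\infty$, and suppose that $W_p(f,g)\le1$ and $\|f-g\|_\infty\le1$. Theorem 5 of \cite{ssyy} states that for all $0<m<1$,
\begin{equation}\label{eq:old}
\|R_f-R_g\|_{K,m}\le Cm^{-1/r}\bigl(W_p(f,g)+\|f-g\|_\infty^{\gamma_0}\bigr),
\qquad \gamma_0=\frac{D+r}{(D+1)(r+1)}.
\end{equation}
The constant depends on $f,D,K,p,r$ and on the moment and tail bounds.

\section{Stability Properties}\label{sec:results}

Sections~\ref{sec:shift} and~\ref{sec:converse} concern arbitrary densities. Section~\ref{sec:modulus} treats H\"older densities, and Section~\ref{sec:compare} returns to the setting of \eqref{eq:old}. Throughout, $\kappa=1+2/D$.

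\subsection{Stability for Arbitrary Densities}\label{sec:shift}

\subsubsection{Example}

For the DTM, a perturbation of size $\delta$ in total variation moves the distribution function of $|X-x|$ by at most $\delta$, so each quantile level shifts by at most $\delta$. This reasoning fails for RDAD, because the weight $f(X)^{1/D}$ moves too.

Suppose that $f(\xi)=y^D/|\xi|^D$ on an annulus $\{a<|\xi|<b\}$. Then $Y_f^0=y$ on the annulus, whose mass is $D\omega_Dy^D\log(b/a)$. By using disjoint annuli, one can give $Y_f^0$ any finitely supported law on $(0,\infty)$.

Take one annulus with $Y_f^0\equiv1$. Let $g=(1+2\delta)f$ on one half of it and $g=(1-2\delta)f$ on the other. Then $\TV(f,g)=\delta$, but $Q_g(0,3/4)>Q_f(0,q)$ for every $q$. No shift of levels compares the quantiles. Nevertheless, a shift does compare the integrals $S_f$ and $S_g$.

\subsubsection{Results}

\begin{theorem}[Mass Shift]\label{thm:shift}
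Let $f$ and $g$ be any densities with $\TV(f,g)\le\delta$. If $m>0$ and $m+\kappa\delta<1$, then for every $x\in\R^D$,
\begin{equation}\label{eq:shift}
S_f(x,m-\kappa\delta)\le S_g(x,m)\le S_f(x,m+\kappa\delta).
\end{equation}
For each $D$ and each $m\in(0,1)$, this statement is false with any smaller constant in place of $\kappa$.
\end{theorem}

When $\kappa\delta<m$, \eqref{eq:shift} reads
\[
\sqrt{1-\kappa\delta/m}\;R_f(x,m-\kappa\delta)\le R_g(x,m)\le\sqrt{1+\kappa\delta/m}\;R_f(x,m+\kappa\delta).
\]
Thus estimates for $f$ at the masses $m\pm\kappa\delta$, such as the persistence-prolonging estimate \cite[Theorem 1]{ssyy}, carry over to every density within distance $\delta$ of $f$. The two functions can also be compared at the same mass.

\begin{corollary}[Lipschitz Stability]\label{cor:lip}
Let $f$ be any density and let $0<m<m_0<1$. Then $\Lambda=\sup_{x\in\R^D}Q_f(x,m_0)/R_f(x,m)$ is finite. Every density $g$ with $m+\kappa\,\TV(f,g)\le m_0$ satisfies
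\[
\sup_{x\in\R^D}\left|\frac{R_g(x,m)}{R_f(x,m)}-1\right|\le\frac{\kappa\Lambda^2}{m}\,\TV(f,g).
\]
\end{corollary}

In particular, as $\TV(f,g)\to0$, we have $\|R_f-R_g\|_{K,m}=O(\TV(f,g))$ on each compact $K$, and the filtrations $\log R_f$ and $\log R_g$ are $O(\TV(f,g))$-interleaved on all of $\R^D$. The constants do not depend on $g$. The bound of the corollary is unchanged when the data are rescaled, as are the RDAD diagrams.

\subsection{Necessity of Total Variation}\label{sec:converse}

\begin{theorem}[Converse]\label{thm:converse}
Let $f_n$ and $f$ be densities such that the measures $f_n\,d\xi$ converge weakly to $f\,d\xi$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\TV(f_n,f)\to0$.
\item[(b)] $\|R_{f_n}-R_f\|_{K,m}\to0$ for every compact $K$ and every $m\in(0,1)$.
\item[(c)] There is a point $x$ such that $R_{f_n}(x,m)\to R_f(x,m)$ for every $m\in(0,1)$.
\end{enumerate}
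\end{theorem}

So any hypothesis which, together with Wasserstein convergence, makes the RDAD functions converge for all $m$ must force convergence in total variation.

\subsection{Sharp Dependence on the Mass Parameter}\label{sec:modulus}

The mass parameter is small in practice; the experiments in \cite{ssyy} use $m=0.002$. We therefore ask how the error depends on $m$.

\subsubsection{Setup and Assumptions}

Fix $\alpha\in(0,1]$ and $L,A,\tau>0$. Let $\mathcal F$ be the class of densities $f$ with the following two properties.
\begin{description}
\item[H\"older Condition] $|f(\xi)^{1/D}-f(\xi')^{1/D}|\le L|\xi-\xi'|^\alpha$ for all $\xi,\xi'$.
\item[Tail Condition] $P(|X|>s)\le As^{-\tau}$ for all $s>0$.
\end{description}
The smoothness assumed in \eqref{eq:old} is the case $\alpha=1$. A Lipschitz density satisfies the H\"older condition with $\alpha=1/D$. Put
\[
\nu=D+\frac1\alpha,\qquad
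\mu=\mu(m)=\left(\frac{m^{1+2/D}}{\log^{2/D}(e/m)}\right)^{\nu/(\nu+2)},\qquad
\Omega(m,\delta)=\frac{\delta}{(m+\delta)^{1/2}(\mu+\delta)^{1/2-1/\nu}}.
\]
Note that $\nu\ge2$. Since $\nu>D$, we have $\mu\le m$, and $\mu/m\to0$ as $m\to0$.

\subsubsection{Results}

\begin{theorem}[Sharp Modulus]\label{thm:modulus}\leavevmode
\begin{enumerate}
\item[(a)] Let $K$ be compact and $m_0<1$. There is $C=C(D,\alpha,L,A,\tau,K,m_0)$ such that
\[
\|R_f-R_g\|_{K,m}\le C\,\Omega(m,\delta)
\]
whenever $f\in\mathcal F$, $g$ is any density with $\TV(f,g)\le\delta$, and $m+6\delta\le m_0$.
\item[(b)] Let $K$ be the closed unit ball. There are $L_0,c>0$, depending only on $D$ and $\alpha$, such that the following holds if $L\ge L_0$ and $A\ge4^\tau$. For all $m,\delta\in(0,c)$, there are $f\in\mathcal F$ and a density $g$ with $\TV(f,g)\le\delta$ and
\[
\Bigl|\min_KR_f(\cdot,m)-\min_KR_g(\cdot,m)\Bigr|\ge c\,\Omega(m,\delta).
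\]
If $\delta\le m$, one can take $g\in\mathcal F$ as well.
\end{enumerate}
\end{theorem}

Part (b) shows that (a) is optimal for the bottleneck distance as well as for the sup-norm. Some restriction on $m+\delta$ is needed in (a): if $m+\delta>1$, a tall spike of mass $\delta$ makes $R_g$ arbitrarily large.

For example, when $D=2$ and $\alpha=1$, we have $\mu=m^{6/5}\log^{-3/5}(e/m)$, and the worst-case error has order
\[
\begin{cases}
\delta\,m^{-7/10}\log^{1/10}(e/m)&\text{if }\delta\le\mu,\\
\delta^{5/6}m^{-1/2}&\text{if }\mu\le\delta\le m,\\
\delta^{1/3}&\text{if }m\le\delta.
\end{cases}
\]
In general, for every $r\in[2,\infty]$,
\begin{equation}\label{eq:power}
\Omega(m,\delta)\le\delta^{1/\nu}\Bigl(\frac{\delta}{m+\delta}\Bigr)^{1/2}\le m^{-1/r}\delta^{1/\nu+1/r}.
\end{equation}
The case $r=\infty$ shows that stability is uniform as $m\to0$, which \eqref{eq:old} does not give.

\subsection{Sup-Norm Perturbations, Noise and Outliers}\label{sec:compare}

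\begin{theorem}[Optimal Exponents]\label{thm:exponents}
Suppose that $f^{1/D}$ is Lipschitz, that $f$ and $g$ have moments of all orders, and that $\varepsilon=\|f-g\|_\infty\le1$. Let $2<r<p\le\infty$, let $0<\gamma\le1$, and let $K$ be compact. Then for all $m\in(0,1)$,
\begin{align}
\|R_f-R_g\|_{K,m}&\le Cm^{-1/r}\varepsilon^\gamma&&\text{if }\gamma<\tfrac1{D+1}+\tfrac1r,\label{eq:noW}\\
\|R_f-R_g\|_{K,m}&\le Cm^{-1/r}\bigl(W_p(f,g)+\varepsilon^\gamma\bigr)&&\text{if }\gamma<\tfrac1D+\tfrac1r.\label{eq:withW}
\end{align}
The constant depends only on $f,D,K,p,r,\gamma$ and bounds on the moments of $g$. Each inequality is false when $\gamma$ exceeds its threshold, even for one fixed $f$ and with all densities supported in a fixed ball.
\end{theorem}

Since
\[
\gamma_0=\frac1{D+1}+\frac{D-1}{(D+1)(r+1)}<\frac1{D+1}+\frac1r,
\]
either inequality strictly improves \eqref{eq:old} for all $D$ and $r$. For $D=2$ and $r=3$, we have $\gamma_0=5/12$, while the two thresholds are $2/3$ and $5/6$. The restriction $\gamma\le1$ matters only for \eqref{eq:withW} with $D=1$, where that bound is linear.

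We finish with the corruption model of \cite{ssyy}. Let $X$ have density $f$, and let $Z$ be an independent random vector. Let $g$ be the density of an observation that equals $X+\sigma Z$ with probability $1-\pi$ and is drawn from an arbitrary outlier density with probability $\pi$.

\begin{corollary}\label{cor:noise}
Suppose that $E|Z|<\infty$ and that $f$ has bounded variation, in the sense that $\int|f(\xi+v)-f(\xi)|\,d\xi\le V|v|$ for all $v$. Then $\TV(f,g)\le\delta:=\pi+\sigma VE|Z|/2$. For fixed $m$, as $\pi+\sigma\to0$,
\[
R_g(x,m)/R_f(x,m)=1+O(\pi+\sigma),
\]
uniformly in $x\in\R^D$ and in the outlier density. If also $f\in\mathcal F$ and $m+6\delta\le m_0<1$, then $\|R_f-R_g\|_{K,m}\le Cm^{-1/r}\delta^{1/\nu+1/r}$ for all $r\in[2,\infty]$.
\end{corollary}

The corresponding bound in \cite[Corollary 6]{ssyy} is $Cm^{-1/r}(\pi^{1/(r+1)}+\sigma^{\gamma_0})$, and it needs a bounded outlier density with moments of all orders. The linear bound above also covers the piecewise constant two-square densities of \cite{ssyy}.

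\section{Discussion}\label{sec:discussion}

The results apply to samples through any estimator that is itself a density. For a kernel estimate with a nonnegative kernel and fixed bandwidth, replacing $j$ of the $N$ points arbitrarily costs at most $j/N$ in total variation, hence a mass shift of at most $\kappa j/N$. By Corollary~\ref{cor:lip}, every $L^1$-consistent density estimator gives a consistent estimator of RDAD. The nearest-neighbor estimate used in \cite{ssyy} is not integrable, so its finite-sample robustness needs a separate argument.

Two further questions are not settled here. Theorem~\ref{thm:exponents} does not treat the threshold values of $\gamma$. The lower bound in Theorem~\ref{thm:modulus} is proved for degree-$0$ diagrams, and we have not determined the exact modulus in higher degrees.

\section{Conclusion}\label{sec:conclusion}

The RDAD filtration is stable in total variation at every density, and a perturbation costs no more than an explicit shift of the mass parameter. Smoothness serves only to control the constants as that parameter tends to zero. For H\"older densities, the resulting modulus of continuity is sharp up to constant factors.

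\appendix
\section{Proofs}\label{sec:proofs}

Two lemmas that are used throughout come first. The results are then proved in the order of their statement, and lemmas needed for only one result follow its proof. The letters $c,C$ denote positive constants that may change from line to line. We omit $x$ from the notation when it is fixed.

\subsection{Two General Lemmas}

The first lemma is the classical duality between integrated quantile functions and integrated distribution functions \cite{or,ru}. The truncated square in it also appears in the limit theorems of \cite{cflmrw,ssyy}.

\begin{lemma}[Dual Formula]\label{lem:dual}
Let $\Phi_f(t)=E(t^2-Y_f^2)_+$. For $0<m<1$,
\[
S_f(m)=\max_{t\ge0}\{mt^2-\Phi_f(t)\},
\]
and the maximum is attained at $t=Q_f(m)$. In particular, for all $t\ge0$,
\begin{equation}\label{eq:lower}
S_f(m)\ge t^2\bigl(m-P(Y_f<t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
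We have $\Phi_f(t)=\int_0^1(t^2-Q_f(q)^2)_+\,dq\ge\int_0^m(t^2-Q_f(q)^2)\,dq=mt^2-S_f(m)$. Equality holds at $t=Q_f(m)$ because $Q_f$ is nondecreasing. For \eqref{eq:lower}, use $\Phi_f(t)\le t^2P(Y_f<t)$.
\end{proof}

\begin{lemma}\label{lem:growth}
For every density $f$ and every $m\in(0,1)$, there are $c,C>0$ such that
\[
c(1+|x|)\le R_f(x,m)\le Q_f(x,m)\le C(1+|x|)\qquad\text{for all }x.
\]
Moreover, $R_f(\cdot,m)$ is continuous.
\end{lemma}

\begin{proof}
Choose $T$ with $P(|X|\le T,\ f(X)^{1/D}\le T)\ge m$. Then $Q_f(x,m)\le T(T+|x|)$.

Since $f(X)>0$ almost surely, there is $s>0$ with $P(f(X)^{1/D}<s)\le m/4$. Choose $T'\ge1$ with $P(|X|\ge T'/2)\le m/4$. For a small enough $a\in(0,1/4]$, we have $P(|X-x|<a(1+|x|))\le m/4$ for all $x$. Indeed, if $|x|\ge T'$, the event implies $|X|\ge T'/2$. If $|x|<T'$, the event confines $X$ to a ball of radius $a(1+T')$, and we use absolute continuity of the integral. Hence $P(Y_f^x<sa(1+|x|))\le m/2$, and \eqref{eq:lower} gives the lower bound.

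If $x_n\to x$, then $Y_f^{x_n}\to Y_f^x$ almost surely, so $Q_f(x_n,q)\to Q_f(x,q)$ for almost every $q$. Bounded convergence on $(0,m)$ gives continuity.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:shift} and its Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Fix $x$ and $t\ge0$. We can write
\[
\Phi_f(t)=\int\varphi_\xi(f(\xi))\,d\xi,\qquad\text{where }
\varphi_\xi(z)=z\bigl(t^2-z^{2/D}|\xi-x|^2\bigr)_+\text{ for }z\ge0.
\]
The function $\varphi_\xi$ is continuous. Where $z^{2/D}|\xi-x|^2<t^2$, its derivative is
\[
t^2-(1+2/D)z^{2/D}|\xi-x|^2\in[-2t^2/D,\ t^2],
\]
and elsewhere $\varphi_\xi$ vanishes. Consequently,
\[
\varphi_\xi(z)-\varphi_\xi(z')\le t^2(z-z')_++\tfrac2Dt^2(z'-z)_+\qquad\text{for all }z,z'\ge0.
\]
Putting $z=f(\xi)$ and $z'=g(\xi)$ and integrating gives $\Phi_f(t)-\Phi_g(t)\le\kappa\delta t^2$. By Lemma~\ref{lem:dual},
\[
mt^2-\Phi_g(t)\le(m+\kappa\delta)t^2-\Phi_f(t)\le S_f(m+\kappa\delta).
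\]
Maximizing over $t$ proves the right inequality in \eqref{eq:shift}. The left one is trivial if $m\le\kappa\delta$. Otherwise it follows by exchanging $f$ and $g$ and replacing $m$ by $m-\kappa\delta$. This argument proves the left inequality for every $m\in(0,1)$.

For optimality, fix $m$. By monotonicity, it is enough to rule out constants $\kappa'\in[1,\kappa)$. Let $x=0$ and let $\delta$ be small. Using three annuli as in Section~\ref{sec:shift}, choose $f$ so that $Y_f$ takes the values $\delta$, $1$, $2$ with probabilities $\delta$, $m+3\delta$, $1-m-4\delta$. Define $g$ by deleting the first annulus and multiplying $f$ by $1+\delta/(m+3\delta)$ on the second. Then $\TV(f,g)=\delta$, and
\[
S_g(m)=m\Bigl(1+\frac{\delta}{m+3\delta}\Bigr)^{2/D}=m+\frac{2\delta}D+O(\delta^2),\qquad
S_f(m+\kappa'\delta)=m+(\kappa'-1)\delta+\delta^3.
\]
As $\kappa'-1<2/D$, the first quantity exceeds the second for small $\delta$.
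\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Lemma~\ref{lem:growth}, applied at $m$ and at $m_0$, shows that $\Lambda<\infty$. Let $\delta=\TV(f,g)$. On $(-\infty,m_0]$, the function $S_f$ is Lipschitz with constant $Q_f(m_0)^2$. So \eqref{eq:shift} gives $|S_g(m)-S_f(m)|\le\kappa\delta Q_f(m_0)^2$. Divide by $S_f(m)=mR_f(m)^2$, and use $|z-1|\le|z^2-1|$ for $z\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

Corollary~\ref{cor:lip} and Lemma~\ref{lem:growth} show that (a) implies (b), and (b) clearly implies (c). Assume (c). We follow the principle, studied by Visintin \cite{visintin}, that convergence of a strictly convex or concave functional turns weak convergence into strong convergence.

Let $X_n$ have density $f_n$, and write $Y_n=Y_{f_n}^x$ and $Y=Y_f^x$. The convex functions $S_{f_n}$ converge pointwise to $S_f$ on $(0,1)$. Their left derivatives $Q_{f_n}^2$ therefore converge to $Q_f^2$ wherever $S_f$ is differentiable. Hence $Y_n\to Y$ in distribution.

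We first show that
\begin{equation}\label{eq:setwise}
\int b\,(f_n-f)\to0\qquad\text{for every measurable }b:\R^D\to[0,1].
\end{equation}
For $s,M>0$, we have $\int_{\{f_n>M\}}f_n\le P(Y_n\ge sM^{1/D})+P(|X_n-x|\le s)$. Apply the portmanteau theorem to both terms, then let $M\to\infty$, and then let $s\to0$. This gives
\[
\lim_{M\to\infty}\limsup_n\int_{\{f_n>M\}}f_n=0.
\]
By the theorems of Lusin and Tietze, there is a continuous $b':\R^D\to[0,1]$ that equals $b$ outside a set of volume at most $M^{-2}$. Then $\int|b-b'|f_n\le M^{-1}+\int_{\{f_n>M\}}f_n$, and likewise for $f$. Since $\int b'(f_n-f)\to0$, letting $M\to\infty$ proves \eqref{eq:setwise}.

Now put $w(\xi)=|\xi-x|^D$ and consider the identity
\[
\frac f{1+wf}-\frac{f_n}{1+wf_n}+\frac{f_n-f}{(1+wf)^2}=\frac{w(f_n-f)^2}{(1+wf)^2(1+wf_n)}.
\]
The first two terms integrate to $E(1+Y^D)^{-1}-E(1+Y_n^D)^{-1}$, which tends to $0$. The integral of the third tends to $0$ by \eqref{eq:setwise}. The right side is at least $w(f-f_n)_+^2/(1+wf)^3$, so this last function tends to $0$ in $L^1$. Every subsequence therefore has a further subsequence along which $(f-f_n)_+\to0$ almost everywhere. Since $(f-f_n)_+\le f$, dominated convergence gives (a). \qed

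\subsection{Proof of Theorem~\ref{thm:modulus}}

\begin{proof}[Proof of part (a)]
Fix $x\in K$ and let $\eta=\kappa\delta$, so that $\delta\le\eta\le3\delta$. Lemmas~\ref{lem:nogap} and~\ref{lem:small} below give, for $0<q\le m_0$,
\begin{equation}\label{eq:three}
Q_f(q)\le Cq^{1/\nu},\qquad S_f(q)\ge c\,Q_f(q)^{\nu+2},\qquad S_f(m)\ge c\,\mu^{1+2/\nu}.
\end{equation}

Suppose first that $\eta\ge m$. Then $R_f(m)\le Q_f(m)\le C\eta^{1/\nu}$. Since $2\eta\le m_0$, Theorem~\ref{thm:shift} gives
\[
R_g(m)^2\le R_g(\eta)^2\le S_f(2\eta)/\eta\le2Q_f(2\eta)^2\le C\eta^{2/\nu}.
\]
This suffices, because $\mu\le m\le3\delta$ implies $\Omega(m,\delta)\ge c\delta^{1/\nu}$.

Suppose now that $\eta<m$. Put $S_\pm=S_f(m\pm\eta)$ and $b=Q_f(m+\eta)$. Both $S_f(m)$ and $S_g(m)$ lie in $[S_-,S_+]$, and $S_+-S_-\le2\eta b^2$. Therefore
\[
\sqrt m\,|R_f(m)-R_g(m)|\le\sqrt{S_+}-\sqrt{S_-}\le\min\Bigl\{\frac{2\eta b^2}{\sqrt{S_+}},\ \sqrt{2\eta}\,b\Bigr\}.
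\]
Let $\lambda=\max(\mu,\eta)$. We check in three cases that the minimum is at most $C\eta\lambda^{1/\nu-1/2}$.
\begin{itemize}
\item If $b^\nu\ge\lambda$, use $S_+\ge cb^{\nu+2}$. The first entry is at most $C\eta b^{1-\nu/2}\le C\eta\lambda^{1/\nu-1/2}$, since $\nu\ge2$.
\item If $b^\nu<\lambda=\mu$, use $S_+\ge c\mu^{1+2/\nu}$. The first entry is at most $C\eta\mu^{1/\nu-1/2}$.
\item If $b^\nu<\lambda=\eta$, the second entry is at most $\sqrt2\,\eta^{1/2+1/\nu}$.
\end{itemize}
Since $m+\delta\le2m$ and $\mu+\delta\le2\lambda$, we have $m^{-1/2}\eta\lambda^{1/\nu-1/2}\le C\Omega(m,\delta)$, as required.
\end{proof}

In the next two lemmas, $f\in\mathcal F$, $x\in K$, and $u=f^{1/D}$, and constants depend only on the parameters listed in part (a). If $u(\xi)=s$, then $u\ge s/2$ on the ball of radius $(s/(2L))^{1/\alpha}$ about $\xi$. Since $\int u^D=1$, it follows that $u\le U$ for a constant $U=U(D,\alpha,L)$.

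\begin{lemma}[Absence of Gaps]\label{lem:nogap}
Let $0<q\le m_0$ and $b=Q_f(q)$. Then $P(b/2<Y_f<b)\ge cb^\nu$. Consequently $b\le Cq^{1/\nu}$ and $S_f(q)\ge cb^{\nu+2}$.
\end{lemma}

\begin{proof}
We have $b>0$, because $Y_f>0$ almost surely. By the tail condition, there is a constant $T$ with $P(|X-x|>T)\le(1-m_0)/2$. Since $P(Y_f\ge b)\ge1-m_0$, the compact set
\[
G=\{\xi:|\xi-x|\le T,\ u(\xi)|\xi-x|\ge b\}
\]
has probability at least $(1-m_0)/2$. So its volume is at least $(1-m_0)/(2U^D)$, and in particular $b\le UT$. Let $\Theta=\{(\xi-x)/|\xi-x|:\xi\in G\}$, and let $|\Theta|$ be its surface measure (counting measure if $D=1$). The volume of $G$ is at most $|\Theta|T^D/D$, so $|\Theta|\ge c$.

Fix $\theta\in\Theta$ and put $y(s)=s\,u(x+s\theta)$. This function is continuous, vanishes at $0$, and reaches $b$ in $(0,T]$. Choose $s_0\in(0,T]$ with $y(s_0)=3b/4$. For $0<\zeta\le1$ and $s_0\le s\le(1+\zeta)s_0$,
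\[
|y(s)-y(s_0)|\le(s-s_0)u(x+s_0\theta)+sL(s-s_0)^\alpha\le\zeta b+2LT^{1+\alpha}\zeta^\alpha.
\]
Take $\zeta=c'b^{1/\alpha}$. Since $b\le UT$, a small enough constant $c'$ makes each of the last two terms at most $b/16$. Then $b/2<y(s)<b$ on the whole interval.

In polar coordinates about $x$, the measure $f\,d\xi$ is $y(s)^Ds^{-1}\,ds\,d\theta$. Hence
\[
P(b/2<Y_f<b)\ge|\Theta|\,(b/2)^D\log(1+\zeta)\ge cb^{D+1/\alpha}=cb^\nu.
\]
Since $P(Y_f<b)\le q$, this gives $b\le Cq^{1/\nu}$. By Lemma~\ref{lem:dual}, it also gives
\[
S_f(q)=qb^2-\Phi_f(b)\ge E\bigl[Y_f^2\mathbf 1_{\{Y_f<b\}}\bigr]\ge cb^{\nu+2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
For $0<m<1$, we have $S_f(m)\ge c\,m^{1+2/D}\log^{-2/D}(e/m)=c\mu^{1+2/\nu}$.
\end{lemma}

\begin{proof}
By the bound $u\le U$ and the tail condition, there are $s_1=cm^{1/D}\le1$ and $s_2=Cm^{-1/\tau}\ge1$ such that $|X-x|\notin[s_1,s_2]$ with probability at most $m/4$. If $u(\xi)|\xi-x|<t$, then $f(\xi)<t^D/|\xi-x|^D$. Therefore
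\[
P(Y_f<t)\le m/4+D\omega_Dt^D\log(s_2/s_1)\le m/4+C't^D\log(e/m).
\]
Choose $t$ so that the right side equals $m/2$, and apply \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of part (b)]
Constants now depend only on $D$ and $\alpha$, and $m,\delta$ are small. The densities consist of a shell together with a faint cloud inside it.

Let $h(\xi)=c_h(1-\bigl||\xi|-3\bigr|)_+^{\alpha D}$, normalized to be a density. It is supported in the shell $2\le|\xi|\le4$, which has distance $1$ from $K$. The set $\{0<h^{1/D}<t\}$ has volume at most $C_0t^{1/\alpha}$, so
\begin{equation}\label{eq:shell}
\int_{\{h^{1/D}<t\}}h\le C_0t^\nu\qquad\text{for all }t>0.
\end{equation}
Next let
\[
\psi(\xi)=\bigl(\min\{|\xi|^{-1},m^{-1/(2D)}\}-1\bigr)_+,\qquad N=\int\psi^D.
\]
The function $\psi$ is supported in $K$, and both its supremum and its Lipschitz constant are at most $m^{-1/D}$. We have $\psi\ge1/(2|\xi|)$ for $m^{1/(2D)}\le|\xi|\le1/2$, so $N\ge c\log(e/m)\ge1$ for small $m$. For $0\le z\le m$, define
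\[
f_z=(m-z)\psi^D/N+(1-m+z)h,\qquad H(z)=\min_KR_{f_z}(\cdot,m).
\]
Then $\TV(f_z,f_{z'})=|z-z'|$. The two summands have disjoint supports, and the $D$th root of the first is $1$-Lipschitz with values in $[0,1]$. Hence $f_z\in\mathcal F$ if $L\ge L_0:=1+c_h^{1/D}$ and $A\ge4^\tau$.

Under $f_0$ the cloud has mass $m$, and $|\xi|\psi(\xi)\le1$. Thus
\begin{equation}\label{eq:H0}
H(0)\le Q_{f_0}(0,m)\le(m/N)^{1/D}\le C_1m^{-1/2}\mu^{1/2+1/\nu}.
\end{equation}
For $x\in K$ and $m\le1/2$, \eqref{eq:shell} gives $P(Y_{f_z}^x<t)\le m-z+C_0(2t)^\nu$. Choose $t$ with $C_0(2t)^\nu=z/2$. Then \eqref{eq:lower} gives
\[
H(z)\ge c_1m^{-1/2}z^{1/2+1/\nu}.
\]
Fix $B\ge1$ with $c_1B^{1/2+1/\nu}\ge2C_1$. For small $m$ we have $B\mu\le m$, and
\begin{equation}\label{eq:increment}
H(z)-H(0)\ge\tfrac12c_1m^{-1/2}z^{1/2+1/\nu}\qquad\text{for }B\mu\le z\le m.
\end{equation}

\emph{Case $\delta\le m$.} Let $z=\max(\delta,B\mu)$. Divide $[0,z]$ into $\lceil z/\delta\rceil\le2z/\delta$ equal intervals, each of length at most $\delta$. By \eqref{eq:increment}, across one of them $H$ increases by at least
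\[
\tfrac14c_1\,\delta\,m^{-1/2}z^{1/\nu-1/2}\ge c\,\Omega(m,\delta).
\]
The densities at its two endpoints are the required pair.

\emph{Case $m<\delta<2m$.} Use the pair constructed for $\delta=m$. This works because $\Omega(m,\delta)\le(2m)^{1/\nu}$ and $\Omega(m,m)\ge m^{1/\nu}/2$.

\emph{Case $\delta\ge2m$.} Choose $t$ with $C_0t^\nu=\delta/2$. Take $f=f_0$, and let $g$ be the normalized restriction of $h$ to $\{h^{1/D}\ge t\}$. On that set $g\ge h\ge f$, so $\TV(f,g)\le m+\delta/2\le\delta$ by \eqref{eq:shell}. For $x\in K$ we have $Y_g^x\ge t$ almost surely, so $\min_KR_g(\cdot,m)\ge t$. On the other hand, \eqref{eq:H0} gives $H(0)\le m^{1/D}\le m^{1/D-1/\nu}\delta^{1/\nu}\le t/2$ for small $m$. The minima thus differ by at least $t/2=c\delta^{1/\nu}\ge c\,\Omega(m,\delta)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exponents} and Corollary~\ref{cor:noise}}

Under the hypotheses of Theorem~\ref{thm:exponents}, $f$ belongs to a class $\mathcal F$ with $\alpha=\tau=1$. So $f$ is bounded, and hence so is $g$. Each moment of $Y_f^x$ and of $Y_g^x$ is therefore bounded uniformly in $x\in K$.

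\begin{proof}[Proof of \eqref{eq:noW}]
Let $\delta=\TV(f,g)$ and $\beta=1/(D+1)+1/r<1$. For every $s>0$, we have $\delta\le\omega_Ds^D\varepsilon+P(|X|>s)$. Given $\theta\in(0,1)$, take $s=\varepsilon^{-(1-\theta)/D}$ and apply Markov's inequality with a high moment to get $\delta\le C_\theta\varepsilon^\theta$. It therefore suffices to prove the bound $Cm^{-1/r}\delta^\beta$.

If $\delta>1/24$, this holds because $R_f^2\le EY_f^2\le C$ and $R_g^2\le EY_g^2\le C$. If $\delta\le1/24$ and $m\le1/2$, it follows from Theorem~\ref{thm:modulus}(a) with $m_0=3/4$, together with \eqref{eq:power}.

Let $\delta\le1/24$ and $m>1/2$. The left inequality of \eqref{eq:shift}, with $f$ and $g$ exchanged, and H\"older's inequality give
\[
S_g(m)-S_f(m)\le\int_{m-\kappa\delta}^mQ_g(q)^2\,dq\le(\kappa\delta)^\beta\bigl(EY_g^{2/(1-\beta)}\bigr)^{1-\beta}\le C\delta^\beta.
\]
The same argument bounds $S_f(m)-S_g(m)$. Finally, $R_f(m)\ge R_f(1/2)\ge c$ by Lemma~\ref{lem:growth}, so
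\[
|R_f(m)-R_g(m)|\le\frac{|S_f(m)-S_g(m)|}{mR_f(m)}\le C\delta^\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:withW}]
As in \cite{ssyy}, we separate the effect of moving the mass from that of changing the weight. The gain comes from the estimate of the second effect.

Put $u=f^{1/D}$, $v=g^{1/D}$ and $\rho(\xi)=|\xi-x|$, and let $(X,X')$ be any coupling of $f$ and $g$. By the inequalities of Minkowski and Jensen, and the optimality of the quantile coupling on the line,
\[
|R_f(m)-R_g(m)|\le\Bigl(\frac1m\int_0^m|Q_f-Q_g|^r\Bigr)^{1/r}\le m^{-1/r}\|(u\rho)(X)-(v\rho)(X')\|_r.
\]
We have $|(u\rho)(X)-(u\rho)(X')|\le(\|u\|_\infty+\mathrm{Lip}(u)\rho(X))|X-X'|$. Since $r<p$, H\"older's inequality bounds the $L^r$ norm of this by $C\|X-X'\|_p$.

It remains to bound $\|((u-v)\rho)(X')\|_r$. Since $\varepsilon\le1$, we may assume $\gamma\ge1/D$. Almost everywhere on $\{g>0\}$, both $|u-v|\le\varepsilon^{1/D}$ and $|u-v|\le\varepsilon g^{1/D-1}$ hold. A weighted geometric mean of the two gives $|u-v|\le\varepsilon^\gamma g^{1/D-\gamma}$. Hence
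\[
\|((u-v)\rho)(X')\|_r^r\le\varepsilon^{r\gamma}\int g^\theta\rho^r,\qquad\text{where }\theta=1-r(\gamma-1/D)\in(0,1].
\]
For any $w>0$, we have $g^\theta\le w^\theta+gw^{\theta-1}$. Taking $w=(1+\rho)^{-k}$ with $k\theta>r+D$ bounds the integral in terms of a moment of $g$. Taking the infimum over couplings finishes the proof.
\end{proof}

\begin{proof}[Proof that the thresholds cannot be exceeded]
Let $x=0$, and let $h$ be the shell density with $\alpha=1$, so that $\nu=D+1$.

For \eqref{eq:noW}, take $f=h$ and $g=(1-m)h+m\omega_D^{-1}\mathbf 1_{\{|\xi|\le1\}}$. Then $\varepsilon\le Cm$ and $R_g(m)\le Cm^{1/D}$. By \eqref{eq:shell} and \eqref{eq:lower}, $R_f(m)\ge cm^{1/(D+1)}$. Letting $m\to0$ in \eqref{eq:noW} forces $\gamma\le1/(D+1)+1/r$.

For \eqref{eq:withW}, choose disjoint closed cubes $I_1,I_2,\dots$ in $\{1/2\le|\xi|\le1\}$. Choose densities $p_j$ supported in $I_j$ with $p_j^{1/D}$ Lipschitz, and let $M_j=\|p_j\|_\infty$. We pick weights $s_j>0$ successively, and write $t_j=(s_jM_j)^{1/D}$. Each of the following conditions holds once $s_j$ is small enough.
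\begin{enumerate}
\item[(i)] $s_1\le1/4$, and $s_j\le s_{j-1}/8$ for $j\ge2$.
\item[(ii)] $(s_jp_j)^{1/D}$ is $1$-Lipschitz, and $M_j\le\log(1/s_j)$.
\item[(iii)] The set $\{0<h/2+\sum_{i<j}s_ip_i<(4t_j)^D\}$ has volume at most $4^{-D-1}/M_j$.
\end{enumerate}
Let $f=(1-\sum_js_j)h+\sum_js_jp_j$. The coefficient of $h$ is at least $1/2$, and $f^{1/D}$ is Lipschitz.

Fix $j$ and let $m=s_j$. The cube $I_j$ has mass $m$, and $Y_f\le t_j$ on it, so $R_f(m)\le t_j$. Define $g$ to equal $f$ outside $I_j$. Divide $I_j$ into small cubes, and within each of them move the mass of $f$ onto a subcube on which $g=(4t_j)^D$. This is possible because $f\le t_j^D$ on $I_j$. Then $\varepsilon\le(4t_j)^D$, which tends to $0$ as $j\to\infty$. For fixed $j$, a fine subdivision makes $W_p(f,g)$ as small as we wish.

On $I_j$ we have $Y_g\ge2t_j$ almost surely. On the shell and the earlier cubes, $Y_g<2t_j$ forces $f<(4t_j)^D$, and by (iii) this accounts for mass at most $s_j/4$. By (i), the later cubes have total mass at most $s_j/7$. So $P(Y_g<2t_j)\le m/2$, and \eqref{eq:lower} gives $R_g(m)\ge\sqrt2\,t_j$.

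Thus \eqref{eq:withW} would imply $t_j\le Cs_j^{-1/r}t_j^{D\gamma}$ for all large $j$, that is,
\[
1\le C\,s_j^{\gamma-1/D-1/r}M_j^{\gamma-1/D}.
\]
If $\gamma>1/D+1/r$, the right side tends to $0$ by (ii), a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The density of $X+\sigma Z$ is $f_\sigma(\xi)=Ef(\xi-\sigma Z)$. By Fubini's theorem, $\|f_\sigma-f\|_1\le\sigma VE|Z|$. Hence $\TV(f,g)\le\pi+\TV(f,f_\sigma)\le\delta$. The two conclusions follow from Corollary~\ref{cor:lip}, and from Theorem~\ref{thm:modulus}(a) with \eqref{eq:power}, respectively.
\end{proof}

\end{document}
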